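# Exact minimax asymptotics in nonparametric adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive stabilization of a functional autoregression whose unknown nonlinearity has Hölder smoothness $s$. For $s\le 2$ and Gaussian noise, Juditsky and Nazin attained the minimax rate of the mean-square stabilization error up to a logarithmic factor.

We find the exact asymptotics of this error for every $s>0$ and for any finite-variance noise satisfying a tail condition. The constant is the product of an explicit functional of the noise density and the capacity of a Gaussian channel with Hölder inputs. It is attained by a single strategy which knows neither the function class, nor the noise distribution, nor the horizon.

**Keywords:** adaptive control, nonparametric uncertainty, exact minimax constant, channel capacity.

## 1 Introduction

The information approach to adaptive control goes back to Nemirovskii and Tsypkin [15]. For linear stochastic plants they bounded the performance of arbitrary control strategies and gave an algorithm attaining the bound. Nazin and Juditsky [14] obtained a lower bound for a functional autoregression with a Hölder nonlinearity: the average error over $n$ steps is asymptotically at least $C(s)\,b\,n^{-2s/(2s+1)}$. Here $b$ is an explicit functional of the Hölder constant and the noise density. Juditsky and Nazin [7, Theorem 2] then constructed a controller which adapts to the smoothness and comes within a factor of order $(\log n)^{2s/(2s+1)}$ of this bound. They assume $s\le2$, Gaussian noise of known variance, and a known bound on the nonlinearity. Kernel-based tracking is studied in [17], and recent rates for nonlinearly parameterized plants are given in [11].

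Much more is known about the related prediction problems. Bayes mixtures give optimal rates for cumulative risks [22]. Minimax rates in online nonparametric regression were found in [18], and rate-adaptive procedures on a compact domain are given in [12], [13]. These results suggest that the logarithm in [7] is removable, but they do not identify a constant. Exact constants are classical for estimation from a sample of fixed size: see [16], [2] for Sobolev classes and [10] for Hölder classes under the uniform loss. To our knowledge, no exact constant was known for the nonparametric control problem.

In this paper we show that the normalized minimax error converges to $2\varkappa(s)b$, where $\varkappa(s)$ is a channel capacity (Theorems 1 and 2). One strategy attains the limit for all Hölder classes and all admissible noise laws. In particular, not knowing the noise density costs nothing to first order, as in the estimation of a location parameter [19]. For integer $s$ we also bound $\varkappa(s)$ explicitly, and show that adding up the worst-case errors of the individual steps necessarily gives a larger constant (Proposition 2).

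## 2 The stabilization problem

The plant is
$$y_t=-g(y_{t-1})+u_{t-1}+e_t,\qquad t\ge1,\tag{1}$$
with $y_0$ fixed. A *strategy* $U$ is a sequence of Borel functions $u_t=u_t(y_0,\dots,y_t)$. We put $\mathcal H_t=\sigma(y_0,\dots,y_t)$.

**Assumption 1.** The $e_t$ are independent and identically distributed, $Ee_1=0$, and $0<\sigma^2=Ee_1^2<\infty$.

Write
$$x_t=y_{t-1},\qquad z_t=u_{t-1}-y_t=g(x_t)-e_t,\qquad \delta_t=u_{t-1}-g(x_t)=y_t-e_t .$$
The pairs $(x_t,z_t)$ are observed. The criterion is
$$D_n(U,g)=\sum_{t=1}^nE_{g,U}\,\delta_t^2=\sum_{t=1}^nE_{g,U}(y_t^2-\sigma^2),$$
so the average error considered in [7] is $D_n/n$.

Let $s=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$. Set
$$\gamma=\frac1{2s+1},\qquad [g]_s=\sup_{x\ne y}\frac{|g^{(k)}(x)-g^{(k)}(y)|}{|x-y|^\alpha}.$$
For $L,R>0$ the uncertainty class is
$$\mathcal F=\mathcal F(s,L,R)=\{g:\mathbf R\to\mathbf R:\ [g]_s\le L,\ \|g\|_\infty\le R\}.$$
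Constants $C$ and remainder terms never depend on $g\in\mathcal F$.

## 3 Exact lower information bound

Define the Fisher information of the noise by
$$J=\sup\left\{\frac{(E\psi'(e_1))^2}{E\psi^2(e_1)}:\ \psi\in C_c^1(\mathbf R),\ E\psi^2(e_1)>0\right\}.\tag{2}$$
By [6, Theorem 4.2], $J<\infty$ if and only if $e_1$ has an absolutely continuous density $q$ with $\int q'^2/q<\infty$, and then $J=\int q'^2/q$. In that case $\sqrt q$ has a square integrable derivative, so $q$ is bounded and $|q(x)-q(y)|\le C|x-y|^{1/2}$. The functional of [14], [7] is
$$b=L^{2\gamma}J^{\gamma-1}\int q^\gamma(x)\,dx .$$
We set $b=0$ if $J=\infty$.

For a bounded random element $\xi$ of $L_2[0,1]$, let $I(\xi)$ be the mutual information, in nats, between $\xi$ and the observation $dY=\xi\,dx+dW$. Here $W$ is an independent standard Wiener process. Put
$$\mathcal K=\mathcal K_s=\{f\in C^k[0,1]:\ [f]_s\le1,\ \|f\|_\infty\le1\},\qquad \mathrm{Cap}(\rho)=\sup_{\xi\in\mathcal K\ \mathrm{a.s.}}I(\sqrt\rho\,\xi).$$
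By lower semicontinuity of the information, finitely valued $\xi$ give the same supremum.

**Proposition 1.** *For every $s>0$ the limit $\varkappa(s)=\lim_{\rho\to\infty}\rho^{-\gamma}\mathrm{Cap}(\rho)$ exists and is positive and finite.*

**Theorem 1.** *Under Assumption 1, for all $s,L,R>0$,*
$$\liminf_{n\to\infty}\ n^{-\gamma}\inf_U\sup_{g\in\mathcal F}D_n(U,g)\ \ge\ 2\varkappa(s)\,b .$$
*The value $b=\infty$ is allowed.*

The infimum includes strategies which know $n$, $\mathcal F$ and the noise law, and which probe the plant deliberately.

## 4 Upper bound: a universal control algorithm

A *forecast* is a sequence $f_t$ of Borel functions of $(x_1,z_1,\dots,x_{t-1},z_{t-1},x_t)$. We build a countable family of forecasts of $g(x_t)$, and take a data-driven linear combination of them as the control.

### 4.1 Estimators

**Exponential weighting.** Take a contrast function $\varphi$, an interval $V$, and countably many uniformly bounded forecasts $f^j_t$ with prior probabilities $\omega_j$. Define
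$$\bar f_t=1\{x_t\in V\}\sum_j\omega_{t,j}f^j_t,\qquad \omega_{t,j}\propto\omega_j\exp\Big(-\sum_{i<t,\ x_i\in V}\varphi(f^j_i-z_i)\Big),\tag{3}$$
where the $\omega_{t,j}$ sum to one.

**A universal prior.** Call a set of functions $\epsilon$-separated if their uniform distances exceed $\epsilon$. By [9], for every $\epsilon>0$,
$$\text{an $\epsilon$-separated subset of $\mathcal K_s$ has at most }\exp(C(s)\epsilon^{-1/s})\text{ elements.}\tag{4}$$

Fix integers $k\ge0$ and $B,i,l\ge1$. Consider those $s\in(k,k+1]$ for which all $2^{-i}$-separated subsets of $B\mathcal K_s$ have at most $e^l$ elements. These classes are nested, so their union has the same property. Take the uniform law on a maximal $2^{-i}$-separated subset of the union, or the point mass at $0$ if there is no such $s$. Let $\Pi$ be the mixture of these laws with weights $2^{-(k+1)-B-i-l}$.

By (4), for any $s$, $B$, $f\in B\mathcal K_s$ and $0<\epsilon\le1$, the prior $\Pi$ has an atom $f_0$ with
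$$\|f-f_0\|_\infty\le\epsilon,\qquad -\log\Pi(f_0)\le C(s,B)\,\epsilon^{-1/s}.\tag{5}$$
We transport $\Pi$ to other intervals by an affine change of variable.

**Coarse forecasts.** These are indexed by an integer $B\ge1$ and a rational $\lambda>0$. On each interval $[j,j+1)$, $j\in\mathbf Z$, apply (3) with $\varphi=\lambda\log\cosh$ and the prior $\Pi$. An atom $f_0$ forecasts $f_0(x_t)$ truncated to $[-B,B]$. The sum over $j$ is denoted $\hat g^{\,c}_t$.

**Fine forecasts.** Fix a countable set $\Psi\subset C_c^\infty(\mathbf R)$ which is invariant under rational translations and dense in $C_c^1(\mathbf R)$ for the $C^1$ norm. Let $\mathcal C$ consist of the contrasts $\varphi(x)=cx+\int_0^x\psi$ with $c$ rational and $\psi\in\Psi$. A *codebook* $\pi$ is a distribution with rational probabilities $\pi_j$ on finitely many polynomials $f_j$ with rational coefficients.

A *type* consists of a contrast $\varphi\in\mathcal C$, a codebook $\pi$, rationals $r\in(0,1)$ and $\theta\in[1/2,1)$, and integers $T,B,m\ge1$, $k\ge0$. There are countably many types. Given a type and *scale indices* $i_1,i_2\ge1$, put
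$$V=[-T,T),\qquad h=2^{-i_1},\qquad A=\theta^{i_2}.$$
The fine forecast $\hat g^{\,f}_t$ is built in three steps.

1. Split $V$ into bins of length $1/m$. The *pilot* $\tilde g_t$ is the mean of those $z_i$, $i<t$, for which $x_i$ lies in the bin of $x_t$, truncated to $[-B,B]$. An empty mean is zero.
2. Split $V$ into blocks $[w,w+h)$ and define a random function $G$ as follows. Draw $f_0$ from $\Pi$ on $[-T,T]$. On each block put $G(x)=P(x)+A\,\xi((x-w)/h)$. Here $P$ is the best uniform approximation of $f_0$ on the block by a polynomial of degree at most $k$, and $\xi$ is drawn from $\pi$, independently for each block.
3. Apply (3) on $V$ with the contrast $\varphi$ and this prior. Each realization forecasts $G(x_t)$ truncated to $[\tilde g_t-r/2,\ \tilde g_t+r/2]$.

### 4.2 Control algorithm

The *features* are the following forecasts, all with values in $[-1,1]$:

- the constant $1$ and the indicators $1\{x_t\in[-T,T)\}$, $T=1,2,\dots$;
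- the forecasts $B^{-1}\hat g^{\,c}_t\,1\{x_t\notin[-T,T)\}$, $T=0,1,\dots$;
- the forecasts $(B+1)^{-1}\hat g^{\,f}_t$.

Label them by triples $(i_0,i_1,i_2)$ of positive integers. The index $i_0$ enumerates the types and the features of the first two kinds; for the latter, $i_1$ and $i_2$ are dummy indices. List the triples in order of increasing largest coordinate, so that the position of a triple is at most $\max(i_0,i_1,i_2)^3$.

Let $\phi_t$ be the vector whose $\nu$-th coordinate is the $\nu$-th feature at time $t$ if $\nu\le\log^4t$, and zero otherwise. We use the predictor of Vovk [21] and Azoury and Warmuth [1]:
$$S_t=\mathrm{Id}+\sum_{i\le t}\phi_i\phi_i^T,\qquad Z_t=\sum_{i\le t}z_i\phi_i,\qquad \hat z_t=\phi_t^TS_t^{-1}Z_{t-1}.$$
The strategy $U^*$ takes $u_{t-1}$ to be $\hat z_t$ truncated to $[-\log t,\log t]$. It has no tuning parameters.

**Assumption 2.** The probabilities $p_j=P(j\le e_1<j+1)$ satisfy $\sum_{j\in\mathbf Z}p_j^\gamma<\infty$.

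**Theorem 2.** *For all $s,L,R>0$ and every noise law satisfying Assumptions 1 and 2,*
$$\lim_{n\to\infty}n^{-\gamma}\sup_{g\in\mathcal F}D_n(U^*,g)=\lim_{n\to\infty}n^{-\gamma}\inf_U\sup_{g\in\mathcal F}D_n(U,g)=2\varkappa(s)\,b .$$

**Comments.** For Gaussian noise and every $s>0$ the theorem gives
$$\sup_{g\in\mathcal F}\frac1n\sum_{t=1}^nE_{g,U^*}(y_t^2-\sigma^2)\ \sim\ 2\varkappa(s)\sqrt{2s+1}\,(2\pi)^{\frac s{2s+1}}\,(L\sigma^{3s})^{\frac2{2s+1}}\,n^{-\frac{2s}{2s+1}} .$$

By Hölder's inequality, Assumption 2 holds if $E|e_1|^p<\infty$ for some $p>2s$. It implies $\int q^\gamma<\infty$, and the two conditions are equivalent when $q$ has monotone tails. For such densities with $J<\infty$, Theorem 1 shows that Assumption 2 is necessary for $D_n=O(n^\gamma)$ uniformly on $\mathcal F$. When $J=\infty$, Theorem 2 says that the error is $o(n^\gamma)$.

We do not claim uniformity of the convergence over noise laws or over $(s,L,R)$, and $U^*$ is not computationally efficient. We have no closed form for $\varkappa(s)$, but the following holds.

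**Proposition 2.** *Let $s$ be an integer.*

*(i) We have*
$$\frac{2s+1}{2\pi}\Big(\frac2{\pi^2}\Big)^{\gamma}\le\varkappa(s)\le\frac s\pi\Big(\frac{\pi(2s+1)}{2s}\Big)^{\gamma}.$$
*In particular $0.28<\varkappa(1)<0.54$, and $\varkappa(s)\sim s/\pi$ as $s\to\infty$ through the integers.*

*(ii) There is $\varkappa'(s)>\varkappa(s)$ such that, under Assumption 1, every strategy satisfies*
$$\liminf_{n\to\infty} n^{-\gamma}\sum_{t\le n}\sup_{g\in\mathcal F}E_{g,U}\delta_t^2\ge2\varkappa'(s)\,b .$$

Thus Theorem 2 cannot be obtained by summing minimax bounds for the individual steps, even exact ones.

## 5 Proof of Theorem 2

In view of Theorem 1, only the upper bound for $U^*$ is needed. Theorem 1 and Proposition 1 are proved in Section 6, which uses nothing from this section except Lemma 5.

The upper bound rests on two propositions. Put $n_j=\sum_{t\le n}P(j\le x_t<j+1)$.

**Proposition 3.** *There are a coarse forecast and constants $\mu_0,C_0$ such that, for every strategy, every $g\in\mathcal F$, and all $n$ and $j$,*
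$$E\sum_{t\le n}(\hat g^{\,c}_t-\mu_0-g(x_t))^2\,1\{j\le x_t<j+1\}\le C_0\,n_j^\gamma .$$

**Proposition 4.** *Let the strategy satisfy $\sup_{\mathcal F}D_n=o(n)$. Let $T\ge1$ be an integer and $\eta>0$. There are a type with this $T$, a number $\mu$, and scale indices $i_1(n),i_2(n)=O(\log n)$ such that*
$$\limsup_{n\to\infty}n^{-\gamma}\sup_{g\in\mathcal F}E\sum_{t\le n}(\hat g^{\,f}_t-\mu-g(x_t))^2\,1\{x_t\in V\}\le2\varkappa(s)b+\eta .$$

We first deduce the theorem from them.

**Lemma 1.** *Let $f_t$, $t\le n$, be a linear combination of at most four features, with positions $O(\log^3n)$ and coefficients independent of $n$. Then*
$$D_n(U^*,g)\le E_{g,U^*}\sum_{t\le n}(f_t-g(x_t))^2+n^{o(1)} .$$

*Proof.* The Sherman–Morrison formula gives
$$Z_t^TS_t^{-1}Z_t\le Z_{t-1}^TS_{t-1}^{-1}Z_{t-1}-\hat z_t^2+2z_t\hat z_t+z_t^2\,\phi_t^TS_t^{-1}\phi_t .$$
For any $\beta$ we have $Z_n^TS_n^{-1}Z_n\ge2\beta^TZ_n-\beta^TS_n\beta$. Summing, we obtain the inequality of [1], [21]:
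$$\sum_{t\le n}(z_t-\hat z_t)^2\le\sum_{t\le n}(z_t-\beta^T\phi_t)^2+|\beta|^2+\sum_{t\le n}z_t^2\,\phi_t^TS_t^{-1}\phi_t .$$
The vector $\phi_t$ is $\mathcal H_{t-1}$-measurable, and
$$\sum_{t\le n}\phi_t^TS_t^{-1}\phi_t\le\log\det S_n\le\log^4n\,\log(1+n).$$
Taking expectations and cancelling $n\sigma^2$ gives
$$E\sum_{t\le n}(\hat z_t-g(x_t))^2\le E\sum_{t\le n}(\beta^T\phi_t-g(x_t))^2+|\beta|^2+(R^2+\sigma^2)\log^5(1+n).$$

Let $\beta$ be the coefficient vector of $f_t$. Then $\beta^T\phi_t=f_t$ after an initial period of length $\exp(O(\log^{3/4}n))$, during which the summands on the right are bounded. Finally, truncating $\hat z_t$ does not increase the error when $t\ge e^R$, and $\delta_t^2\le4R^2$ when $t<e^R$. ∎

Write $D_n=D_n(U^*,g)$. For $t\le n$ we have $|\delta_t|\le K_n=\lceil R+\log n\rceil$. Also $x_{t+1}=\delta_t+e_t$, with $e_t$ independent of $\delta_t$, and $\sum_{t\le n}P(|\delta_t|>1)\le D_n$. Hence
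$$n_j\le1\{j\le y_0<j+1\}+n\sum_{|i-j|\le1}p_i+D_n\sum_{|i-j|\le K_n}p_i .$$
By subadditivity of $x\mapsto x^\gamma$, for every $T\ge0$,
$$\sum_{j\notin[-T,T)}n_j^\gamma\le1+3n^\gamma\sum_{|i|\ge T-1}p_i^\gamma+(2K_n+1)D_n^\gamma\sum_ip_i^\gamma.\tag{6}$$

Apply Lemma 1 to $\hat g^{\,c}_t-\mu_0$. Proposition 3 and (6) with $T=0$ give $D_n\le C(n^\gamma+D_n^\gamma\log n)$ for $n\geq2$. Since $D_n$ is finite, it follows that $\sup_{\mathcal F}D_n=O(n^\gamma)$. So Proposition 4 applies to $U^*$, and the last term of (6) is $o(n^\gamma)$.

Now apply Lemma 1 to
$$f_t=(\hat g^{\,f}_t-\mu)1\{x_t\in V\}+(\hat g^{\,c}_t-\mu_0)1\{x_t\notin V\}.$$
We get
$$\limsup_{n\to\infty}n^{-\gamma}\sup_{\mathcal F}D_n\le2\varkappa(s)b+\eta+3C_0\sum_{|i|\ge T-1}p_i^\gamma .$$
Letting $\eta\to0$ and $T\to\infty$ proves the theorem. ∎

### 5.1 Proof of Proposition 3

Let $\varphi$ be a smooth contrast with bounded $\varphi'$ and $\varphi''$. For $\mu\in\mathbf R$ put
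$$\ell_t(d)=\varphi(e_t+\mu+d)-\varphi(e_t+\mu).$$
Call $(\varphi,\mu)$ *regular with parameters* $(r,a_-,a_+)$ if:

- $a_-d^2\le2E\ell_1(d)\le a_+d^2$ for $|d|\le r$;
- for each $|d'|\le r$, the function $H_{d'}(d)=E\exp(\ell_1(d')-\ell_1(d))$ is concave on $[-r,r]$.

The concavity condition, and its use in the next lemma, come from [8]. Note that
$$H_{d'}''(d)=E\Big[(\varphi'^2-\varphi'')(e_1+\mu+d)\,e^{\ell_1(d')-\ell_1(d)}\Big].\tag{7}$$

**Lemma 2.** *Let $(\varphi,\mu)$ be regular. In (3), let $d^j_t=f^j_t-g(x_t)-\mu$ be bounded by $K$. Let $N_n$ be the number of $t\le n$ with $x_t\in V$ and $\sup_j|d_t^j|>r$. Then*
$$\frac{a_-}2E\sum_{t\le n,\ x_t\in V}(\bar f_t-\mu-g(x_t))^2\le-E\log\sum_j\omega_j\exp\Big(-\sum_{t\le n,\ x_t\in V}\ell_t(d^j_t)\Big)+C\,EN_n,$$
*where $C$ depends only on $\varphi$, $a_-$ and $K$.*

*Proof.* The negative logarithm on the right telescopes into the sum, over $t\le n$ with $x_t\in V$, of
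$$\Lambda_t=-\log\sum_j\omega_{t,j}e^{-\ell_t(d_t^j)}.$$
Let $\bar d_t=\sum_j\omega_{t,j}d^j_t$. If all $|d^j_t|\le r$, two applications of Jensen's inequality give
$$E[\Lambda_t\mid\mathcal H_{t-1}]\ge E[\ell_t(\bar d_t)\mid\mathcal H_{t-1}]-\log\sum_j\omega_{t,j}H_{\bar d_t}(d^j_t)\ge\frac{a_-}2\bar d_t^{\,2},$$
because $H_{\bar d_t}(\bar d_t)=1$. At the other instants, $\Lambda_t$ and $\bar d_t$ are bounded. ∎

To prove the proposition, let $\mu_0$ solve $E\tanh(e_1+\mu_0)=0$. Take $B\ge\max(L,R+|\mu_0|)$ and $r=2B$, and put
$$c_*=\min_{|d|\le r}E\cosh^{-2}(e_1+\mu_0+d)>0 .$$
For $\varphi=\lambda\log\cosh$, the expression (7) is at most $\lambda^2e^{2\lambda r}-\lambda c_*e^{-2\lambda r}$. Fix a rational $\lambda>0$ for which this is negative. Then $(\varphi,\mu_0)$ is regular with parameters $(r,\lambda c_*,\lambda)$, and $N_n=0$.

In Lemma 2, keep only the atom which (5) provides for $g+\mu_0$ on $[j,j+1]$. The right side is then at most $C\epsilon^{-1/s}+\lambda n_j\epsilon^2/2$. If $n_j\ge1$, choose $\epsilon=n_j^{-s\gamma}$. If $n_j<1$, the quantity to be estimated is at most $r^2n_j\le r^2n_j^\gamma$. ∎

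### 5.2 Proof of Proposition 4

We need a nearly efficient contrast, a nearly optimal codebook, and a limit theorem for the visits to a short block.

**Lemma 3.** *Let $0<J_0<J$ and $0<\theta<1$. There are $\varphi\in\mathcal C$, a rational $r\in(0,1)$ and $\mu$ with $|\mu|\le r/8$ such that $E\varphi'(e_1+\mu)=0$ and the numbers*
$$a=E\varphi''(e_1+\mu),\qquad v=E\varphi'^2(e_1+\mu)$$
*satisfy $a>J_0$ and $\theta a<v<a$. Moreover, $(\varphi,\mu)$ is regular with parameters $(r,\theta a,2a)$.*

*Proof.* By (2) there is $\psi\in C_c^1$ with $(E\psi')^2>J_0E\psi^2$, all functions being evaluated at $e_1$. The noise is nondegenerate, so after a small perturbation $\operatorname{Var}\psi>0$. Put
$$\psi_1=\theta'\,\frac{E\psi'}{\operatorname{Var}\psi}\,(\psi-E\psi),$$
with $\theta'\in(\theta,1)$ close to $1$. Then $E\psi_1=0$, $E\psi_1'>J_0$ and $E\psi_1^2=\theta'E\psi_1'$.

The function $\mu\mapsto E\psi_1(e_1+\mu)$ changes sign at $0$. So if $\varphi\in\mathcal C$ has $\varphi'$ close enough to $\psi_1$ in $C^1$, the equation $E\varphi'(e_1+\mu)=0$ has a root near $0$ at which the strict inequalities for $a$ and $v$ hold.

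The expression (7) is continuous in $(d,d')$ and equals $v-a<0$ at the origin. Also $2E\ell_1(d)\sim ad^2$ as $d\to0$. This gives regularity for small $r$. Finally, a rational translation of $\varphi'$, with the opposite change of $\mu$, leaves $\ell_t$ unchanged and makes $|\mu|\le r/8$. ∎

Write $W(f)=\int_0^1f\,dW$. For a distribution $\pi$ on finitely many functions $f_j$, put
$$\Phi_\rho(f,\pi)=-E\log\sum_j\pi_j\exp\Big(\sqrt\rho\,W(f_j)-\frac\rho2\|f_j-f\|_2^2\Big).\tag{8}$$
Since $EW(f)=0$, replacing $W(f_j)$ by $W(f_j-f)$ does not change (8). Hence $\Phi_\rho(f,\pi)$ is the Kullback divergence of the output law for the input $\sqrt\rho f$ from the output law for $\sqrt\rho\,\xi$, $\xi\sim\pi$. By data processing, $\Phi_\rho$ and $\mathrm{Cap}(\rho)$ are nondecreasing in $\rho$.

**Lemma 4.** *For each integer $M\ge1$ there is a codebook $\pi$ such that*
$$\Phi_\rho(f,\pi)\le\mathrm{Cap}(\rho+1)+\log M+1\qquad\text{for all }f\in\mathcal K,\ 0\le\rho\le M .$$

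*Proof.* We use the redundancy–capacity theorem [5]. For a channel with finitely many inputs, it provides a mixture of the output laws from which every output law has divergence at most the capacity.

Let $\mathcal N\subset\mathcal K$ be a finite $\epsilon$-net. For $l=1,\dots,M$ we obtain laws $\pi^l$ on $\mathcal N$ with $\Phi_l(f,\pi^l)\le\mathrm{Cap}(l)$ for $f\in\mathcal N$. Their average $\pi$ satisfies $\Phi_\rho(f,\pi)\le\mathrm{Cap}(\rho+1)+\log M$ for $f\in\mathcal N$ and $\rho\le M$.

By (8), moving $f$ by at most $\epsilon$ within $\mathcal K$ changes $\Phi_\rho$ by at most $2M\epsilon$. Take $\epsilon=1/(4M)$. Again by (8), a small change of the $f_j$ and of the positive $\pi_j$ changes $\Phi_\rho(f,\pi)$ by at most $1/2$, uniformly in $f\in\mathcal K$ and $\rho\le M$. So $\pi$ can be replaced by a codebook. ∎

Given a block $\Delta=[w,w+h)$ and $f\in C[0,1]$, write
$$f\langle t\rangle=f((x_t-w)/h)\,1\{x_t\in\Delta\}.$$

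**Lemma 5.** *Let $J<\infty$ and let $n\to\infty$ along a subsequence. Suppose the plant with $g=g_n$ is run under $U_n$, with $D_n(U_n,g_n)=o(n)$. Let the blocks $[w_n,w_n+h_n)$ satisfy $w_n\to w$, $h_n\to0$ and $nh_n\to\infty$. Let $t_n\le n$, $t_n/n\to\tau$, and $f_n\to f$ in $C[0,1]$. Then*
$$\frac1{nh_n}\sum_{t\le t_n}f_n\langle t\rangle\to\tau q(w)\int_0^1f\qquad\text{in }L_1 .$$
*If $E\zeta(e_1)=0$ and $E\zeta^2(e_1)=v<\infty$, then, jointly for finitely many sequences $f_n$,*
$$\frac1{\sqrt{nh_n}}\sum_{t\le t_n}f_n\langle t\rangle\,\zeta(e_t)\ \Rightarrow\ \sqrt{v\tau q(w)}\;W(f).$$

*Proof.* For $t\ge2$, the conditional density of $x_t$ given $\mathcal H_{t-2}$ is $q(\cdot-\delta_{t-1})$. Therefore
$$\Big|h_n^{-1}E[f_n\langle t\rangle\mid\mathcal H_{t-2}]-q(w)\int f\Big|\le o(1)+C|\delta_{t-1}|^{1/2},$$
and $n^{-1}\sum_{t\le n}E|\delta_t|^{1/2}\le(D_n/n)^{1/4}\to0$. The martingale differences $f_n\langle t\rangle-E[f_n\langle t\rangle\mid\mathcal H_{t-2}]$ have variance $O(h_n)$, so their sum is $O(\sqrt{nh_n})$ in $L_2$. This proves the first claim.

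The second claim follows from the martingale central limit theorem [4, Corollary 3.1]. The conditional covariances converge to constants, by the first claim applied to products. The Lindeberg condition holds because the coefficients of $\zeta(e_t)$ are predictable, uniformly $O((nh_n)^{-1/2})$, and have a bounded expected sum of squares. ∎

We now prove the proposition. Fix $\rho_0\ge1$, a codebook $\pi$, a rational $\theta\in[1/2,1)$ and $J_0<J$, all to be specified below. Take $\varphi,r,\mu,a,v$ from Lemma 3, $B\ge R$, and the $k$ corresponding to $s$. The class $\mathcal F$ is uniformly equicontinuous, so we can choose $m$ such that each $g\in\mathcal F$ oscillates by at most $r/16$ on a bin.

*The pilot.* By optional stopping, the sum of the $e_t$ over the first $N$ visits to a bin has second moment at most $N\sigma^2$. Hence the probability that visit $N+1$ occurs and has $|\tilde g_t-g(x_t)|>r/8$ is at most $C/N$. The expected number of such *failures* up to time $n$ is $O(\log n)$.

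At all other instants with $x_t\in V$, every truncated forecast is within $r$ of $g(x_t)+\mu$. At these instants the truncation does not affect values within $r/4$ of $g(x_t)+\mu$.

*Reduction to one block.* For large $n$ choose the scale indices, both $O(\log n)$, so that
$$\rho_0\le naL^2h^{2s+1}<2^{2s+1}\rho_0,\qquad Lh^s\le A\le Lh^s/\theta .$$
Then $\rho_n=naA^2h$ satisfies
$$\rho_0\le\rho_n\le2^{2s+3}\rho_0,\qquad \rho_n^\gamma/h\le(naL^2/\theta^2)^\gamma.\tag{9}$$

By (5) there is an atom $f_0$ within $\epsilon=\frac12(1-2^{-s})Lh^s$ of $g+\mu$ on $[-T,T]$, with $-\log\Pi(f_0)\le C_1/h$. Here $C_1$ depends only on $s,L,R,T$. On a block $\Delta$, compare the polynomial $P$ of this atom with the Taylor polynomial of $g+\mu$ at the midpoint. This gives
$$|g+\mu-P|\le2\epsilon+L(h/2)^s\le A .$$
Consequently, on $\Delta$,
$$g(x)+\mu=P(x)+Af_\Delta((x-w)/h)\qquad\text{with }f_\Delta\in\mathcal K .$$

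Apply Lemma 2 and keep only the realizations $G$ built on $f_0$. They are within $CA\le r/4$ of $g+\mu$ for large $n$. Removing their truncation therefore changes the exponent by at most a constant per failure. After this the sum factorizes over the blocks, and
$$\frac{\theta a}2E\sum_{t\le n,\ x_t\in V}(\hat g^{\,f}_t-\mu-g(x_t))^2\le\frac{C_1}h+\sum_\Delta\Gamma_\Delta+O(\log n),\tag{10}$$
where
$$\Gamma_\Delta=-E\log\sum_j\pi_j\exp\Big(-\sum_{t\le n}\ell_t\big(A(f_j-f_\Delta)\langle t\rangle\big)\Big).$$

*Case $J=\infty$.* Take $\rho_0=1$, $\theta=1/2$, and $\pi$ concentrated at $0$. Regularity gives $\sum_\Delta\Gamma_\Delta\le naA^2=\rho_n/h$. By (9) and (10), the upper limit in the proposition is at most $CJ_0^{\gamma-1}$, with $C$ independent of $J_0$. Take $J_0$ large.

*Case $J<\infty$.* Let $M=\lceil2^{2s+3}\rho_0\|q\|_\infty\rceil$ and take $\pi$ from Lemma 4. Let $\theta$ be so close to $1$ that
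$$(1-\sqrt\theta)\sqrt M\,E\max_j|W(f_j)|\le1.\tag{11}$$
We claim that for large $n$, for all $g\in\mathcal F$ and all blocks $\Delta=[w,w+h)$,
$$\Gamma_\Delta\le\Phi_{\rho_nq(w)}(f_\Delta,\pi)+2.\tag{12}$$

Suppose not. By compactness there is a sequence of counterexamples along which the left endpoints converge to some $w$, $\rho_n\to\rho$, and $f_\Delta\to f$ uniformly. With $d_t=A(f_j-f_\Delta)\langle t\rangle$, Taylor's formula gives
$$\sum_t\ell_t(d_t)=\sum_td_t\varphi'(e_t+\mu)+\frac a2\sum_td_t^2+\frac12\sum_td_t^2\big(\varphi''(e_t+\mu)-a\big)+O\Big(A\sum_td_t^2\Big).$$
Since $A^2=\rho_n/(anh)$, Lemma 5 applies to these terms.

- The first is bounded in $L_2$ and converges in law, jointly in $j$, to $\sqrt{(v/a)\rho q(w)}\,W(f_j-f)$.
- The second converges in $L_1$ to $\frac12\rho q(w)\|f_j-f\|_2^2$.
- The third is a martingale with variance $O(A^2)$, and the fourth tends to zero in $L_1$.

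The map $(X_j)\mapsto-\log\sum_j\pi_je^{-X_j}$ is $1$-Lipschitz for the maximum norm. By uniform integrability, $\Gamma_\Delta$ converges to the expression (8) for $\Phi_{\rho q(w)}(f,\pi)$, with $W$ multiplied by $\sqrt{v/a}$. By (11), this limit is at most $\Phi_{\rho q(w)}(f,\pi)+1$. Since $\Phi$ is continuous in $(\rho,f)$, we have a contradiction, and (12) is proved.

Let $\eta'>0$. By Proposition 1, $\mathrm{Cap}(\rho+1)\le(\varkappa(s)+\eta')\rho^\gamma+C(\eta')$ for all $\rho\ge0$. Also $h\sum_\Delta q^\gamma(w)\to\int_Vq^\gamma$. Combining (9), (10), (12) and Lemma 4, we bound the upper limit in the proposition by
$$\frac{2L^{2\gamma}J_0^{\gamma-1}}{\theta^{1+2\gamma}}\left[(\varkappa(s)+\eta')\int q^\gamma+C_2\,\frac{1+\log\rho_0}{\rho_0^\gamma}\right].$$
The constant $C_2$ does not depend on $\rho_0$, $\theta$ or $J_0$. It remains to choose, in this order, $\eta'$ small, $\rho_0$ large, $\theta$ close to $1$, and $J_0$ close to $J$. ∎

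## 6 Proof of Theorem 1

Let $\mathcal K^0$ be the set of $F\in C^k(\mathbf R)$ which vanish outside $(0,1)$ and satisfy
$$[F]_s\le1,\qquad|F^{(k)}(x)|\le\tfrac12\min(x,1-x)^\alpha\quad\text{on }[0,1].$$
Restricted to $[0,1]$, these functions belong to $\mathcal K$. They can be placed side by side: for $F_i\in\mathcal K^0$ and disjoint intervals $[w_i,w_i+h_i)$,
$$\Big[\sum_ih_i^sF_i\big((\cdot-w_i)/h_i\big)\Big]_s\le1.\tag{13}$$
Indeed, if $x$ and $y$ do not lie in one interval, the $k$-th derivative of the sum is at most $\frac12|x-y|^\alpha$ in absolute value at both points.

Together with Proposition 1 we shall prove that
$$\varkappa(s)=\varkappa^0:=\sup\{\rho^{-\gamma}I(\sqrt\rho\,\xi):\ \rho>0,\ \xi\text{ finitely valued in }\mathcal K^0\}.\tag{14}$$
For such $\xi$, let $\mathrm{mmse}(\rho)=E\|\xi-E[\xi\mid Y]\|_2^2$, where $dY=\sqrt\rho\,\xi\,dx+dW$. This function is nonincreasing. The identity of Guo, Shamai and Verdú [3], applied in the finite-dimensional span of the values of $\xi$, states that
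$$2I(\sqrt\rho\,\xi)=\int_0^\rho\mathrm{mmse}(r)\,dr.\tag{15}$$

**Proposition 5.** *Let $J<\infty$, let $\xi$ be finitely valued in $\mathcal K^0$, and let $\rho>0$, $0\le\tau_0<1$. If $\sup_{\mathcal F}D_n(U_n,g)=o(n)$ along a subsequence, then along this subsequence*
$$\liminf n^{-\gamma}\sup_{g\in\mathcal F}\sum_{\tau_0n<t\le n}E_{g,U_n}\delta_t^2\ \ge\ b\,\rho^{-\gamma}\int_{\tau_0\rho}^\rho\mathrm{mmse}(r)\,dr .$$

Theorem 1 is trivial if $J=\infty$ or if its lower limit is infinite. Otherwise, take nearly minimax strategies along a subsequence realizing the lower limit. Proposition 5 with $\tau_0=0$, together with (15) and (14), gives the result. ∎

### 6.1 Proof of Proposition 5

Take finitely many disjoint compact intervals $V_l$ with $q_l=\min_{V_l}q>0$. Place in $V_l$ a total of $\lfloor|V_l|/h\rfloor$ disjoint blocks of length $h=h_{n,l}$, where
$$nJq_lL^2h^{2s+1}=\rho .$$
On each block $[w,w+h)$ let $g$ be an independent copy of $Lh^s\xi((\cdot-w)/h)$, and let $g=0$ elsewhere. By (13), $g\in\mathcal F$ for large $n$.

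Fix a block $\Delta\subset V_l$ and the values of $g$ outside it. Let $\bar E$ denote expectation over the noise and the copy of $\xi$ on $\Delta$. We show that, uniformly in these choices,
$$\sum_{\tau_0n<t\le n}\bar E\,\delta_t^21\{x_t\in\Delta\}\ge\frac1J\int_{\tau_0\rho}^\rho\mathrm{mmse}(r)\,dr-o(1).\tag{16}$$
This suffices. The number of blocks is asymptotic to $(nJL^2/\rho)^\gamma\sum_l|V_l|q_l^\gamma$, and the supremum of the last sum over all choices of intervals is $\int q^\gamma$. By compactness it is enough to check (16) along sequences of choices for which the left endpoint of $\Delta$ converges to some $w\in V_l$.

*The posterior.* Let $f_j$ be the values of $\xi$, and let $t_n\le n$, $t_n/n\to\tau$. When the true value is $f_i$, the likelihood ratio of $f_j$ to $f_i$ at time $t_n$ is $\prod_{t\le t_n}(1+X_t)^2$, where
$$X_t=\sqrt{q(e_t+d_t)/q(e_t)}-1,\qquad d_t=Lh^s(f_j-f_i)\langle t\rangle .$$

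We follow the usual proof of local asymptotic normality [20, Theorem 7.2]. The $d_t$ are predictable and uniformly small, and $E\sum d_t^2=O(1)$. Put $\zeta=q'/q$. Since translations of $\sqrt q$ are differentiable in $L_2$,
$$E[(X_t-\tfrac12d_t\zeta(e_t))^2\mid\mathcal H_{t-1}]=o(1)\,d_t^2,\qquad E[X_t\mid\mathcal H_{t-1}]=-(J/8+o(1))\,d_t^2,$$
with uniform $o(1)$ terms. It follows that
$$\sum X_t=\tfrac12\sum d_t\zeta(e_t)-\tfrac J8\sum d_t^2+o_P(1).$$
Truncating $\zeta$ at a large level also gives $\sum X_t^2=\frac J4\sum d_t^2+o_P(1)$ and $\max|X_t|=o_P(1)$. Expanding the logarithm, we find that the log-likelihood ratio is
$$\sum d_t\zeta(e_t)-\frac J2\sum d_t^2+o_P(1).$$

By Lemma 5 this converges in law, jointly in $j$, to
$$\sqrt r\,W(f_j-f_i)-\frac r2\|f_j-f_i\|_2^2,\qquad r=\tau\rho\,q(w)/q_l\ge\tau\rho .$$
These are the log-likelihood ratios of the Gaussian channel. The posterior variance
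$$\Sigma_t=\min_{f\in L_2}\bar E\big[\|\xi-f\|_2^2\mid\mathcal H_t\big]$$
is a bounded continuous function of the likelihood ratios. Hence
$$\bar E\,\Sigma_{t_n}\to\mathrm{mmse}(r),\qquad r=\tau\rho\,q(w)/q_l .\tag{17}$$

Since mmse is nonincreasing, we need $q(w)/q_l$ to be close to $1$. Subdividing the intervals, we may assume $\max_{V_l}q\le(1+\eta)q_l$ for a prescribed $\eta>0$. This restriction does not change the supremum of $\sum_l|V_l|q_l^\gamma$. It therefore suffices to prove (16) up to an additive error which tends to zero with $\eta$ and does not depend on the intervals.

*The cost of one step.* Consider the $\mathcal H_{t-2}$-measurable event $x_{t-1}\notin\Delta$. On this event $\delta_{t-1}$ does not depend on $\xi$. So, given $\mathcal H_{t-2}$, the variable $x_t$ is independent of $\xi$ and has density $q(\cdot-\delta_{t-1})$. This density is at least $(1-\eta)q_l$ on $\Delta$ if $|\delta_{t-1}|\le\epsilon$, for a suitable fixed $\epsilon>0$.

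Given $\mathcal H_{t-2}$, the control $u_{t-1}$ is a function of $x_t$ alone. Since $q_lL^2h^{2s+1}=\rho/(nJ)$, we obtain
$$\bar E\,\delta_t^21\{x_t\in\Delta\}\ge\frac{(1-\eta)\rho}{nJ}\,\bar E\big[\Sigma_{t-2}\,1\{x_{t-1}\notin\Delta,\ |\delta_{t-1}|\le\epsilon\}\big].$$
For $t\ge3$ the excluded event has probability at most $\|q\|_\infty h+\epsilon^{-2}\bar E\delta_{t-1}^2$. The average of this bound over $t\le n$ tends to zero.

By (17) and Fatou's lemma, the lower limit of the left side of (16) is at least
$$\frac{1-\eta}J\int_{\tau_0\rho}^\rho\mathrm{mmse}((1+\eta)r)\,dr .$$
As $\eta\to0$ this tends to $J^{-1}\int_{\tau_0\rho}^\rho\mathrm{mmse}(r)\,dr$, as required. ∎

### 6.2 Proof of Proposition 1 and of (14)

We use three standard properties of the Gaussian channel.

(a) $I$ is invariant under linear isometries. For an orthogonal projector $Q$, we have $I(Q\xi)\le I(\xi)\le I(Q\xi)+I(\xi-Q\xi)$.

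(b) If the range of $\xi$ is split into $N$ sets, then $I(\xi)\le\log N+I(\xi')$, where $\xi'$ is $\xi$ conditioned on a suitable one of these sets.

(c) If the range of $\xi$ is covered by $N$ balls of $L_2$ of radius $r$, then $I(\xi)\le\log N+r^2/2$; compare [22].

Property (c) and (4) with $\epsilon=\rho^{-s\gamma}$ give $\mathrm{Cap}(\rho)\le C\rho^\gamma$ for all $\rho>0$. Thus $0<\varkappa^0<\infty$.

Let $\xi$ be finitely valued in $\mathcal K^0$, let $\rho\ge\rho_0>0$, and put $h=(\rho_0/\rho)^\gamma$. Placing $\lfloor1/h\rfloor$ independent copies side by side as in (13) gives $\mathrm{Cap}(\rho)\ge\lfloor1/h\rfloor I(\sqrt{\rho_0}\,\xi)$. Hence $\liminf\rho^{-\gamma}\mathrm{Cap}(\rho)\ge\varkappa^0$.

For the converse we must move an input from $\mathcal K$ into $\mathcal K^0$ with little loss of information. We do this by folding its $k$-th derivative into a narrow strip.

*Cutting off.* Fix $\eta\in(0,1/4)$. Take a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(0,1)$ and equal to $1$ on $[\eta,1-\eta]$. By Leibniz's formula there is $\epsilon>0$ such that, for $F\in C^k[0,1]$,
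$$[F]_s\le1,\quad\max_{i\le k}\|F^{(i)}\|_\infty\le\epsilon\quad\Longrightarrow\quad\frac{\chi F}{1+\eta}\in\mathcal K^0.\tag{18}$$

Split $[0,1]$ into $m$ equal cells, where $1/m\le\eta$ and $4m^{-\alpha}\le\eta\epsilon$. The set $\mathcal K$ is compact in $C^k$. So it splits into finitely many sets, in each of which all $k$-th derivatives are uniformly within $m^{-\alpha}$ of that of one member. By (b), at a cost independent of $\rho$, we may assume that the finitely valued input $\xi$ lies in one such set. On any given cell, all values of all realizations of $\xi^{(k)}$ then lie in one interval of length $4m^{-\alpha}$.

*Folding.* The function $\Lambda(v)=\operatorname{dist}(v-\vartheta,2\epsilon\mathbf Z)$ is $1$-Lipschitz and takes values in $[0,\epsilon]$. It has slope $\pm1$ between consecutive points of $\vartheta+\epsilon\mathbf Z$. For $\vartheta$ uniform on $[0,\epsilon]$, the interval attached to a cell meets this lattice with probability at most $\eta$. Fix $\vartheta$ for which this happens for at most $\eta m$ cells. Call these cells *bad*, together with the cells not contained in $[\eta,1-\eta]$. There are at most $5\eta m$ bad cells.

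Let $F$ be the $k$-fold integral from $0$ of $\Lambda(\xi^{(k)})$, and put $\tilde\xi=\chi F$. By (18), $\tilde\xi/(1+\eta)\in\mathcal K^0$. On each good cell, $\tilde\xi$ equals $\pm\xi$ plus a polynomial of degree at most $k$, and the sign is not random.

Let $Q$ project onto the functions which vanish on the bad cells and are orthogonal, on each good cell, to polynomials of degree at most $k$. Then $Q\tilde\xi$ and $Q\xi$ differ by a fixed isometry. By (a),
$$I(\sqrt\rho\,Q\xi)\le I(\sqrt\rho\,\tilde\xi)\le\varkappa^0(1+\eta)^{2\gamma}\rho^\gamma .$$

*The remainder.* The function $\xi-Q\xi$ is the sum of two parts. One is a bounded piecewise polynomial, lying in a space of dimension $m(k+1)$. The other consists of the Taylor remainders of $\xi$ on the bad cells, each of which is $m^{-s}$ times a rescaled element of $\mathcal K$.

Cover the first part with $L_2$ accuracy $\rho^{-1/2}$, and the second with uniform accuracy $\rho^{-s\gamma}$. The resulting $L_2$ radius is at most $\rho^{-1/2}+\sqrt{5\eta}\,\rho^{-s\gamma}$. By (4), the logarithm of the number of balls is at most
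$$O(\log\rho)+5\eta m\,C(s)\,(m^s\rho^{-s\gamma})^{-1/s}=O(\log\rho)+5C(s)\eta\rho^\gamma .$$
So (c) gives $I(\sqrt\rho(\xi-Q\xi))\le C'(s)\eta\rho^\gamma+O(\log\rho)$. By (a),
$$\limsup_{\rho\to\infty}\rho^{-\gamma}\mathrm{Cap}(\rho)\le\varkappa^0(1+\eta)^{2\gamma}+C'(s)\eta .$$
Letting $\eta\to0$ completes the proof. ∎

## 7 Proof of Proposition 2

Let $\xi$ be finitely valued in $\mathcal K^0$. Let $\lambda_j$ be the second moment of its coefficient on $\sqrt2\sin\pi jx$. The derivatives of $\xi$ of order less than $s$ vanish at $0$ and $1$, and $|\xi^{(s)}|\le1$ almost everywhere. Integration by parts and Bessel's inequality give
$$\sum_{j\ge1}(\pi j)^{2s}\lambda_j\le1.\tag{19}$$

**(i), upper bound.** We have $2I(\sqrt\rho\,\xi)\le\sum_j\log(1+\rho\lambda_j)$. For $x\ge0$ and $c>0$,
$$\log(1+x)\le cx+(c-1-\log c)\,1\{c<1\}.$$
Use this with $c=(j/w)^{2s}$, apply (19), and bound the remaining sum by an integral. For every $w>0$ we get
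$$I(\sqrt\rho\,\xi)\le\frac\rho{2(\pi w)^{2s}}+\frac{2s^2}{2s+1}\,w .$$
When $(\pi w)^{2s+1}=\pi\rho(2s+1)/(2s)$, the right side equals $sw$. Now use (14).

**(i), lower bound.** Let $m$ be odd, with $\pi m\sim(2\rho/\pi^2)^\gamma$. Let $\zeta$ be a step function on $m$ equal cells, with independent values uniform on $[-1,1]$. Its $s$-fold integral from $0$ lies in $\mathcal K$. This integral differs by a polynomial of degree at most $s$ from the periodic, zero-mean $s$-fold integral $\xi_0$ of $\zeta-\int\zeta$. By (a) and (c),
$$\mathrm{Cap}(\rho)\ge I(\sqrt\rho\,\xi_0)-O(\log\rho).$$

The $m-1$ nonconstant real orthonormal discrete Fourier coordinates of the vector of step values have differential entropy at least $m\log2-O(1)$. The real Fourier coefficients of $\xi_0$ at frequencies $1\le j<m/2$ are obtained from them by a linear map. Its singular values, each of multiplicity two, are
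$$\sigma_j=\sqrt m\,\frac{\sin(\pi j/m)}{\pi j}\,(2\pi j)^{-s}.$$
In these coordinates the output entropy is at least the input entropy. Subtracting the noise entropy and using Stirling's formula, we find
$$I(\sqrt\rho\,\xi_0)\ge m\log2+\sum_{j<m/2}\log(\rho\sigma_j^2)-\frac m2\log(2\pi e)-O(1)=\frac m2\log\Big[\frac{2\rho}{\pi^2}\Big(\frac e{\pi m}\Big)^{2s+1}\Big]+o(m).$$
The last expression is asymptotic to $(2s+1)m/2$, which gives the bound.

**(ii).** We may assume $J<\infty$. Let $c$ be the supremum of $\rho^{1-\gamma}\mathrm{mmse}(\rho)$ over $\rho>0$ and finitely valued $\xi$ in $\mathcal K^0$. By (14) and (15), $0<c\le2\varkappa(s)$.

Suppose the lower limit in (ii) is finite, and pass to a subsequence realizing it. For $0<\tau<1$ put $n^{(0)}=n$ and $n^{(i+1)}=\lfloor\tau n^{(i)}\rfloor$. For each fixed $i$, apply Proposition 5 to the window $(\tau n^{(i)},n^{(i)}]$. Since mmse is nonincreasing, the lower limit is at least $bc(1-\tau)\sum_{i\ge0}\tau^{i\gamma}$. Letting $\tau\to1$ gives $bc/\gamma$. It remains to show that $c/\gamma>2\varkappa(s)$.

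Fix $\xi$ and let $\mathcal E=\{r>0:\ \mathrm{mmse}(r)>\frac c2r^{\gamma-1}\}$. Put $c_1=c/8$ and choose $c_2>c_1$ with $c_2^{-2s}\le c/8$. Linear estimation gives
$$\mathrm{mmse}(r)\le\sum_j\min(\lambda_j,1/r).$$
The indices $j\le c_1r^\gamma$ contribute at most $\frac c8r^{\gamma-1}$ to this sum. By (19), so do the indices $j>c_2r^\gamma$. Therefore
$$\sum_{c_1r^\gamma<j\le c_2r^\gamma}j^{2s}\lambda_j\ge c_1^{2s}c/4\qquad\text{for }r\in\mathcal E .$$

Integrate this inequality over $\mathcal E$ with respect to $dr/r$ and use (19). We obtain $\int_{\mathcal E}dr/r\le K$, with $K$ depending only on $s$. So the set $[\rho e^{-K-1},\rho]\setminus\mathcal E$ has $dr/r$-measure at least $1$. By (15),
$$2I(\sqrt\rho\,\xi)\le\Big(\frac c\gamma-\frac c2e^{-\gamma(K+1)}\Big)\rho^\gamma .$$
By (14), $2\varkappa(s)<c/\gamma$, and (ii) holds with $\varkappa'(s)=c/(2\gamma)$. ∎
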